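# Minimax lower bounds for evaluating the out-of-sample performance of an arbitrary family of Gaussian regression models

Claude

*Autonomous unpublished manuscript*

In Gaussian regression with random design, Leeb (2008) showed that generalized cross-validation estimates the conditional prediction errors of all models in a family $\mathcal M_n$ at the rate $a_n=\{\log(\#\mathcal M_n+1)/(n(1-r_n)^3)\}^{1/2}$, provided that $a_n\to0$. Here $nr_n$ is the largest model order, the variance of the response is bounded, and the design covariance is unknown and unrestricted. The rate comes from a union bound that ignores all overlap between models. We show that, in the same setting, no estimator improves on it for *any* family of models of equal order, nor for *any* family with at least $n^{1+\delta}$ members and $r_n\le1-\delta$, where $\delta>0$ is fixed. For families of equal order, we also bound the regret of every model selector from below in terms of the Vapnik–Chervonenkis dimension. For growing families of equal order, knowledge of the design covariance changes the optimal power of $1-r_n$ from three to one.

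## 1. Introduction

When many regression models are compared on one sample, they are usually assembled from the same explanatory variables. Two candidates may share hundreds of regressors and differ in only one. It is natural to expect that such a family is much easier to evaluate than the same number of unrelated models.

Leeb (2008) studied this evaluation problem when the order of a model is comparable to the sample size $n$ and the number of models is much larger. Write $\rho^2(m)$ for the out-of-sample prediction error of model $m$, conditional on the training sample. Theorem 3.4 of that paper states that generalized cross-validation satisfies

$$
\max_{m\in\mathcal M_n}|\mathrm{GCV}(m)-\rho^2(m)|=O_p(a_n),\qquad a_n=\sqrt{\frac{\log(\#\mathcal M_n+1)}{n(1-r_n)^3}},\tag{1}
$$

if $a_n\to0$, where $r_n=\max_{m\in\mathcal M_n}|m|/n$. This holds uniformly over all centered Gaussian regressions with bounded response variance. The proof treats one model at a time and adds up the error probabilities. We ask for which families a finer argument, or a different estimator, can do better.

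### 1.1. Existing results

The bound (1) builds on Breiman and Freedman (1983). Leeb (2009) gives a version for relative errors, again by a union bound.

The lower bounds known to us are of two kinds. The first kind concerns a single fit. Bates, Hastie and Tibshirani (2024) show, for a correctly specified Gaussian model, that linearly invariant estimators are conditionally independent of the prediction error given the design. This limits their accuracy to order $n^{-1/2}$ when dimension and sample size are proportional. Cai and Guo (2018) give minimax bounds for estimating the loss of one estimator in sparse regression. Verzelen and Gassiat (2018) show that an unknown design covariance makes the explained variation harder to estimate.

The second kind concerns many candidates, but in a special family. Rigollet and Tsybakov (2012, Theorem 2.1) construct a dictionary of $M$ functions for which every selector has regret of order at least $\sqrt{\log M/n}$. Berk et al. (2013) and Bachoc, Blanchard and Neuvial (2018) construct correlated designs for which the post-selection inference constant has the order of the union bound. They treat all subsets and all sparse subsets, respectively. Their designs are the closest precursors of ours. General families are considered by Abramovich and Grinshtein (2013), for the different problem of estimating the mean under a fixed design. None of these results decides whether (1) is sharp for a prescribed family.

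### 1.2. New results

We fix the family first and let the data-generating process be least favorable for it. Suppose the family contains $N$ models of order $k$, and that $\log(N+1)\le n-k$. We show that every estimator then has worst-case error of order at least

$$
\sqrt{\frac{\log(N+1)}{n(1-k/n)^3}}.
$$

The constant is universal, and nothing is assumed about how the models intersect. Consequently, (1) is the minimax rate for every family of equal order, and for every family with $\#\mathcal M_n\ge n^{1+\delta}$ and $r_n\le1-\delta$. For these families, the condition $a_n\to0$ is necessary as well as sufficient for uniformly consistent evaluation.

The main step is geometric. Among any $N$ subsets of equal size, with $N$ large, one can find $N^c$ whose regressors span well-separated subspaces under a suitable design. These subspaces can also be given a large common part, which produces the factor $(1-k/n)^{-3/2}$.

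### 1.3. Outline of this paper

Section 2 describes the setting. Section 3.1 gives the main lower bound, and Section 3.2 compares it with (1). Sections 3.3 and 3.4 treat model selection and known design covariance. Section 4 states what remains open. Proofs are in the Appendix.

## 2. Setting of the analysis

We observe a sample $(Y,X)$ of $n$ independent copies of $(y,x)$, where

$$
y=\sum_{j\ge1}x_j\beta_j+u .
$$

All variables are centered and jointly Gaussian, $u$ is independent of $x$, and the series converges in mean square. Every finite principal submatrix of $\Sigma=[\mathbb E x_ix_j]$ is nonsingular. Let $\mathcal P$ be the set of such distributions with $\operatorname{Var}[y]\le1$. Any other bound on the variance only rescales the results.

A model is a set $m\subset\mathbb N$ of order $|m|$, where $1\le|m|\le n-2$. Its least-squares estimator is $\tilde\beta(m)$, and its residual sum of squares is $\mathrm{RSS}(m)$. For a new observation $(y^{(f)},x^{(f)})$, put

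$$
\rho^2(m)=\mathbb E\big[(y^{(f)}-x^{(f)\top}\tilde\beta(m))^2\,\big|\,Y,X\big],\qquad \mathrm{GCV}(m)=\frac{n\,\mathrm{RSS}(m)}{(n-|m|)^2}.
$$

Families of models are finite and non-empty. An *estimator* $T=(T(m))_{m\in\mathcal M}$ or a *selector* $\hat m\in\mathcal M$ is any measurable, possibly randomized, function of the sample.

Let $\sigma^2(m)=\operatorname{Var}[y\mid x_j,\,j\in m]$. Let $R_k$ be distributed as $1+\chi^2_k/\chi^2_{n-k+1}$, with independent chi-squared variables, and put $R_0=1$. Proposition 3.1 of Leeb (2008) states that

$$
\rho^2(m)\sim\sigma^2(m)R_{|m|},\qquad \mathrm{RSS}(m)\sim\sigma^2(m)\chi^2_{n-|m|}.\tag{2}
$$

Throughout, $c$ and $C$ denote positive universal constants whose values may change. All $O_p$-statements are uniform over the distributions under consideration.

## 3. Theoretical analysis

### 3.1. Finite-sample results

For a family $\mathcal M$, let $N_k$ be the number of its members of order $k$, and set

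$$
\Lambda_k=\min\{\log(N_k+1),\,n-k\}.
$$

**Theorem 3.1.** *There is a universal constant $c>0$ such that, for every $n\ge3$, every family $\mathcal M$, every $k$ with $N_k\ge1$ and every estimator $T$,*

$$
\sup_{P\in\mathcal P}P\left(\max_{m\in\mathcal M}|T(m)-\rho^2(m)|\ge c\sqrt{\frac{\Lambda_k}{n(1-k/n)^3}}\right)\ge\frac12 .
$$

To see why overlap need not help, note that a least-squares fit depends on its regressors only through their span. If the regressors are nearly collinear, exchanging one of them can turn that span through a large angle. Lemmas A.1 and A.2 arrange this for polynomially many members of an arbitrary family at once.

In that construction, the spans nearly share a subspace whose dimension is close to $k$. We let the remaining regressors depend on the shared ones through large unknown coefficients. Only about $n-k$ observations then carry information on the parameter that distinguishes the models. Fitting the shared regressors multiplies the resulting uncertainty in $\rho^2(m)$ by about $n/(n-k)$.

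### 3.2. Approximation results

Now let the family $\mathcal M_n$ depend on $n$, and define

$$
b_n=\max_{1\le k\le n-2}\sqrt{\frac{\log(N_k+1)}{n(1-k/n)^3}}.
$$

Theorem 3.1 bounds the error of every estimator from below by $c\min\{b_n,1\}$.

**Corollary 3.2.** (i) *Fix $\delta\in(0,1)$. Suppose that either*

(a) *all models in $\mathcal M_n$ have the same order, or*

(b) *$\#\mathcal M_n\ge n^{1+\delta}$ and $r_n\le1-\delta$.*

*Then there is $c_\delta>0$, depending only on $\delta$, such that every estimator satisfies*

$$
\sup_{P\in\mathcal P}P\Big(\max_{m\in\mathcal M_n}|T(m)-\rho^2(m)|\ge c_\delta\min\{a_n,1\}\Big)\ge\frac12 .
$$

*In particular, if $a_n\to0$, then $a_n$ is the minimax rate for this sequence of families.*

(ii) *Suppose that* (a) *holds, or merely that $\limsup r_n<1$. Then estimators whose maximal error tends to zero in probability, uniformly over $\mathcal P$, exist if and only if $a_n\to0$.*

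For example, the non-empty subsets of $\lfloor\gamma n\rfloor$ variables cannot all be evaluated in a uniformly consistent fashion, however small the fixed number $\gamma>0$ is.

The next result shows that the lower bound is close to sharp for the remaining families too. It also shows that two of the restrictions above cannot be dropped.

**Proposition 3.3.** (i) *Let $J_n$ be the number of distinct orders in $\mathcal M_n$, and put $\bar b_n=b_n\sqrt{1+\log_2J_n}$. If $\bar b_n\to0$, then* (1) *holds with $\bar b_n$ in place of $a_n$.*

(ii) *For the nested models $\{1,\dots,k\}$, $1\le k\le n/\log n$, the left side of* (1) *is $O_p(n^{-1/2})$, whereas $a_n\sim\sqrt{\log n/n}$.*

(iii) *Suppose that the regressors are independent, that all models have order one, and that $a_n\to0$. Then the left side of* (1) *is $O_p(n^{-1/2}+a_n^2)$.*

By (ii), the exponent $1+\delta$ in condition (b) cannot be replaced by a number less than one. By (iii), Theorem 3.1 would be false if $\mathcal P$ were restricted to independent regressors.

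### 3.3. Model selectors

Corollary 3.5 of Leeb (2008) shows that the minimizer of GCV has regret $O_p(a_n)$ when $a_n\to0$. A lower bound for the regret cannot be obtained by passing to a subfamily, because one of the discarded models might be an easy winner. We therefore use a design that controls every member of the family.

Recall that the Vapnik–Chervonenkis dimension of $\mathcal M$ is the largest size of a set $S$ each of whose subsets has the form $m\cap S$ with $m\in\mathcal M$.

**Theorem 3.4.** *There are universal constants $c,C>0$ with the following property. Let all models in $\mathcal M$ have order $k$, let $v$ be the Vapnik–Chervonenkis dimension of $\mathcal M$, and suppose that $\min\{v,n-k\}\ge C$. Then every selector satisfies*

$$
\sup_{P\in\mathcal P}P\left(\rho^2(\hat m)-\min_{m\in\mathcal M}\rho^2(m)\ge c\sqrt{\frac{\min\{v,n-k\}}{n(1-k/n)^3}}\right)\ge\frac12 .
$$

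For families of equal order with $a_n\to0$ and $v\to\infty$, the minimax regret is thus of order $a_n$ whenever $v$ is of order $\log\#\mathcal M_n$. This covers all $k$-subsets of $p$ variables when $k/p$ stays away from zero and one. It also covers all unions of $B$ out of $2B$ disjoint blocks of equal length, with or without a common core. For any family of equal order drawn from $p$ variables, Sauer's (1972) inequality $\#\mathcal M\le(p+1)^v$ shows that the gap is at most of order $\sqrt{\log(p+1)}$.

### 3.4. Known design covariance

The third power of $1-r_n$ is the price of not knowing $\Sigma$. If $\Sigma$ is known, consider

$$
T_\Sigma(m)=\tilde\beta(m)^\top\Sigma\tilde\beta(m)+\frac{2\,\mathrm{RSS}(m)}{n-|m|}-\frac{Y^\top Y}{n},\qquad a_n^\circ=\sqrt{\frac{\log(\#\mathcal M_n+1)}{n(1-r_n)}}.
$$

**Theorem 3.5.** (i) *If $a_n^\circ\to0$, then $\max_{m\in\mathcal M_n}|T_\Sigma(m)-\rho^2(m)|=O_p(a_n^\circ)$.*

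(ii) *There are universal constants $c,C>0$ with the following property. For every family $\mathcal M$ and every $k$ with $\Lambda_k\ge C$, there is a covariance $\Sigma$ such that every estimator satisfies*

$$
\sup_P P\left(\max_{m\in\mathcal M}|T(m)-\rho^2(m)|\ge c\sqrt{\frac{\Lambda_k}{n-k}}\right)\ge\frac12,
$$

*where the supremum is over those $P\in\mathcal P$ that have design covariance $\Sigma$.*

For every sequence of families of equal order with $\#\mathcal M_n\to\infty$ and $a_n^\circ\to0$, the minimax rate under the least favorable known design is therefore $a_n^\circ$.

## 4. Discussion

Our lower bounds use nearly collinear regressors. Such designs belong to the class over which (1) is asserted, and Proposition 3.3(iii) shows that some dependence is needed. We do not determine how much.

Three other questions remain open. For families of mixed order outside condition (b), the bounds can differ by a factor of order $\sqrt{\log n}$. For selection, we do not know whether $v$ can always be replaced by $\log\#\mathcal M$. Finally, our evaluation bounds concern all candidates simultaneously, and do not exclude a better rate for the error of one selected model. No attempt has been made to optimize constants.

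## Appendix: Proofs

### A.1. Auxiliary results

Write $[p]=\{1,\dots,p\}$, and let $\mathbb R^m\subset\mathbb R^p$ be the space of vectors supported on $m\subset[p]$. The second half of the first proof uses the random partition of Erdős and Kleitman (1968), and a regularization of branching numbers of the kind used by Bourgain (2010).

**Lemma A.1.** *There is a universal $N^*$ with the following property. Let $\mathcal A$ consist of $N\ge N^*$ subsets of $[p]$ of size $k$. Then either $\mathcal A$ or the family of its complements in $[p]$ has a subfamily $\mathcal B$ with $\#\mathcal B\ge N^{1/2000}$, for which there are a subspace $K\subset\mathbb R^p$ and an inner product on $K$ such that:*

(i) *for each $m\in\mathcal B$, the space $K\cap\mathbb R^m$ is a line, spanned by a unit vector $u_m$;*

(ii) *$|\langle u_m,u_{m'}\rangle|\le1/2$ for distinct $m,m'\in\mathcal B$.*

**Proof.** Use the distance $|m\setminus m'|$ on $\mathcal A$, and put $t_0=(\log N)/100$.

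*Case 1: every ball of radius $t_0$ around a member contains at most $\sqrt N$ members.* A greedy choice gives at least $\sqrt N$ members at mutual distances greater than $t_0$. Let $\mathcal B$ consist of $\lceil e^{t_0/20}\rceil$ of them.

Let $G$ be a $p\times(p-k+1)$ standard Gaussian matrix with rows $g_j$. Let $K$ be its range, with the inner product that makes $G$ an isometry. We have $Gz\in\mathbb R^m$ exactly when $z$ is orthogonal to the $p-k$ rows $g_j$, $j\notin m$. So (i) holds almost surely.

Suppose that $|m\setminus m'|=t$, and condition on the rows outside $m\cup m'$. Their orthogonal complement has dimension $t+1$. Within it, the lines belonging to $m$ and $m'$ are determined by the rows indexed by $m'\setminus m$ and by $m\setminus m'$, respectively. The two lines are therefore independent and uniformly distributed.

A coordinate of a uniform unit vector in $\mathbb R^{t+1}$ exceeds $1/2$ in absolute value with probability at most $2e^{-(t+1)/8}$ (Ball (1997), Lemma 2.2). Hence (ii) fails with probability at most $(\#\mathcal B)^2e^{-t_0/8}\le4e^{-t_0/40}$, which is less than one for large $N$.

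*Case 2: the ball of radius $t_0$ around some member $m_0$ contains more than $\sqrt N$ members.* For some integer $t\in[1,t_0]$, at least $(\sqrt N-1)/t_0$ members are at distance exactly $t$ from $m_0$. Each is determined by the pair $(m\setminus m_0,\,m_0\setminus m)$. For large $N$, one of these two components thus takes at least $N^{1/5}$ values. Taking complements interchanges the components, so we may assume that it is the first. Keep one member for each value.

Partition $[p]\setminus m_0$ into classes $I_1,\dots,I_t$ by independent uniform assignments. A given $t$-set meets every class with probability $t!/t^t\ge e^{-t}$. For some partition, the sets $m\setminus m_0$ that meet every class therefore form a collection of words $\mathcal W\subset I_1\times\dots\times I_t$ with

$$
H:=\log\#\mathcal W\ge19t_0\ge19t .
$$

For $a\in\mathcal W$ and $0\le i\le t$, let $n_i(a)$ be the number of words in $\mathcal W$ that share their first $i$ letters with $a$. Put

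$$
\ell_i(a)=\big\lfloor\log\big(n_{i-1}(a)/n_i(a)\big)\big\rfloor,\qquad 1\le i\le t.
$$

These nonnegative integers have sum at most $H$. The number of possible vectors $(\ell_i)$ is at most

$$
\sum_{\ell\in\mathbb N_0^t}e^{(H-\sum_i\ell_i)/10}=e^{H/10}(1-e^{-1/10})^{-t}\le e^{H/10+2.4t}\le e^{H/4}.
$$

So one vector $(\ell_i)$ is shared by a collection $\mathcal W'$ of at least $e^{3H/4}$ words. Put $\omega_i=\ell_i+1$ and $\Omega=\sum_i\omega_i\le H+t$.

Within $\mathcal W'$, a prefix of length $i-1$ can be followed by at most $e^{\omega_i}$ different letters. Indeed, each such letter accounts for a fraction greater than $e^{-\omega_i}$ of the words of $\mathcal W$ with that prefix. Hence at most $\exp(\sum_{i\in S}\omega_i)$ words of $\mathcal W'$ agree with a given word outside a set $S$ of positions. The number of words that differ from a given one in positions of total weight less than $\Omega/2$ is thus at most

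$$
2^te^{\Omega/2}\le e^{H/2+1.2t}\le e^{0.57H}.
$$

A greedy choice gives at least $e^{0.18H}\ge N^{1/2000}$ words, any two of which differ in positions of total weight at least $\Omega/2$. Let $\mathcal B$ consist of the corresponding members.

Let $K$ be the space of vectors $z$ that vanish on $m_0$ and for which $\sum_{j\in I_i}z_j$ does not depend on $i$. Give it the inner product

$$
\langle z,z'\rangle=\Omega^{-1}\sum_i\omega_i\sum_{j\in I_i}z_jz'_j .
$$

For $m\in\mathcal B$, the space $K\cap\mathbb R^m$ is spanned by the indicator of $m\setminus m_0$, which is a unit vector. The inner product of two such indicators is the relative weight of the positions where their words agree. This is at most $1/2$. $\square$

Let $\mathcal B$ be a family of $k$-subsets of $[p]$. Call subspaces $(V_m)_{m\in\mathcal B}$ of $\mathbb R^p$ *attainable* if there are invertible matrices $A_l$ such that $A_l\mathbb R^m\to V_m$ for every $m\in\mathcal B$. Convergence of subspaces means convergence of their orthogonal projections.

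**Lemma A.2.** *There is a universal $C_1\ge1$ with the following property. Let $\mathcal A$ be as in Lemma A.1, and let $M$ be an integer with $2\le M\le N^{1/2000}/4$. Then there are a subfamily $\mathcal B\subset\mathcal A$ of size $M$, orthogonal subspaces $W,Z\subset\mathbb R^p$, subspaces $Z_m\subset Z$ and a vector $\mu_0\in Z$ such that:*

(i) *$\dim Z\le C_1\log M$ and $\|\mu_0\|\le1$;*

(ii) *$(W\oplus Z_m)_{m\in\mathcal B}$ is attainable;*

(iii) *$\|\Pi_m\mu_0-\Pi_{m'}\mu_0\|\ge1/8$ for $m\ne m'$, where $\Pi_m$ is the orthogonal projection onto $Z_m$.*

**Proof.** Suppose first that Lemma A.1 gives a subfamily of $\mathcal A$ itself. A standard normal variable has absolute value in $[1,2]$ with probability greater than $1/4$. By averaging, there are $g\in K$ and a subfamily $\mathcal B$ of size $M$ on which $1\le|\langle g,u_m\rangle|\le2$.

By the lemma of Johnson and Lindenstrauss (1984), there is a linear map $L:K\to\mathbb R^D$, with $D\le C\log M$, that changes every $\langle u_m,u_{m'}\rangle$ by at most $1/10$, including those with $m=m'$. Define

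$$
\Phi z=(\langle g,z\rangle,Lz),\qquad Z=\Phi K,\qquad Z_m=\operatorname{span}\{\Phi u_m\}.
$$

Let $\mu_0$ be the projection of $(1,0,\dots,0)$ onto $Z$. Then (i) holds. Moreover, $\Pi_m\mu_0=\lambda_m\Phi u_m$ with $|\lambda_m|=|\langle g,u_m\rangle|/\|\Phi u_m\|^2\ge1/5.1$. For $m\ne m'$ and every real $s$,

$$
\|\Phi u_m-s\Phi u_{m'}\|^2\ge0.9(1+s^2)-1.2|s|\ge\tfrac12 .
$$

Since $5.1\sqrt2<8$, this gives (iii).

Because $K\cap\mathbb R^m$ is a line, $\dim Z\le\dim K\le p-k+1$. We may therefore place $Z$ isometrically in $\mathbb R^p$, orthogonal to a subspace $W$ of dimension $k-1$. Extend $\Phi$ to a linear map $\mathbb R^p\to Z$.

For $m\in\mathcal B$, the image of $\mathbb R^m$ in $\mathbb R^p/K$ has dimension $k-1$. A generic linear map $\Psi:\mathbb R^p\to W$ that vanishes on $K$ thus maps each of these spaces $\mathbb R^m$ onto $W$. Complete $u_m$ to a basis $u_m,f_1,\dots,f_{k-1}$ of $\mathbb R^m$. For $\delta>0$, the space $(\Psi+\delta\Phi)\mathbb R^m$ is spanned by $\Phi u_m$ and the vectors $\Psi f_i+\delta\Phi f_i$. As $\delta\to0$, these converge to a basis of $W\oplus Z_m$.

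The map $\Psi+\delta\Phi$ is injective on each $\mathbb R^m$, $m\in\mathcal B$. It can therefore be made invertible by a perturbation that moves their images arbitrarily little. This proves (ii).

Now suppose that Lemma A.1 gives a family of complements $m^c=[p]\setminus m$. The preceding argument gives $A_l\mathbb R^{m^c}\to W'\oplus Z'_m$, with lines $Z'_m\subset Z$. The orthogonal complement of $A_l\mathbb R^{m^c}$ is $(A_l^\top)^{-1}\mathbb R^m$. So (ii) holds with $W=(W'\oplus Z)^\perp$ and $Z_m=Z\cap(Z'_m)^\perp$. Passing from $Z'_m$ to $Z_m$ leaves the distances in (iii) unchanged. $\square$

The next lemma collects three standard facts.

**Lemma A.3.** *Let $0<\alpha\le1/2$.*

(i) *If $(U_1,\dots,U_M)$, $M\ge2$, is centered Gaussian and $\mathbb E(U_i-U_j)^2\ge\gamma^2>0$ for $i\ne j$, then $P(\max_i|U_i|\le c\alpha^{3/2}\gamma\sqrt{\log M})\le\alpha$.*

(ii) *If $U$ is normal, possibly degenerate, then $P(|U|<\alpha|\mathbb EU|)\le\alpha$.*

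(iii) *If random vectors $\varrho,\varrho^*$ are conditionally independent and identically distributed given $\mathcal G$, and $T$ is $\mathcal G$-measurable, then*

$$
P(\|T-\varrho\|_\infty\le\epsilon)^2\le P(\|\varrho-\varrho^*\|_\infty\le2\epsilon).
$$

**Proof.** For (i), Sudakov's inequality gives $e_*:=\mathbb E\max|U_i|\ge c\gamma\sqrt{\log M}$. The Gaussian Poincaré inequality gives $\operatorname{Var}[\max|U_i|]\le\tau^2:=\max\operatorname{Var}[U_i]$. If $\tau\le\sqrt\alpha\,e_*/2$, then $P(\max|U_i|\le e_*/2)\le\alpha$ by Chebyshev's inequality. Otherwise, use $P(|U_i|\le\alpha\tau)\le\alpha$ for a coordinate of maximal variance.

For (ii), a normal density is at most $1/(4x)$ at distance $x$ from its mean. The interval in question has length $2\alpha|\mathbb EU|$ and lies at distance at least $|\mathbb EU|/2$ from the mean.

For (iii), apply Jensen's inequality to $P(\|T-\varrho\|_\infty\le\epsilon\mid\mathcal G)$, and then the triangle inequality. $\square$

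With $d=n-k$, the variable $R_k$ is a ratio of dependent $\chi^2_{n+1}$ and $\chi^2_{d+1}$ variables. The moments of the beta and $F$ distributions give

$$
\mathbb ER_k^{-1}=\frac{d+1}{n+1},\qquad\text{and, for }d\ge4,\qquad \mathbb E\Big|R_k-\frac nd\Big|\le\frac{Cn}{d^{3/2}}.\tag{3}
$$

We also use the inequalities

$$
P\big(|\chi_j^2-j|>2\sqrt{jx}+2x\big)\le2e^{-x},\qquad x>0,\tag{4}
$$

$$
\mathbb E\|\nu^{-1}G^\top G-I\|_{\rm op}\le C\sqrt{j/\nu},\tag{5}
$$

where $G$ is a $\nu\times j$ standard Gaussian matrix with $j\le\nu$. See Laurent and Massart (2000), Lemma 1, and Vershynin (2018), Theorem 4.7.1.

We now define a *reduced experiment*. Let $(W\oplus Z_m)_{m\in\mathcal B}$ be attainable, with $Z_m\perp W$ and models of order $k\le n-2$. Put $h=\dim W$ and $\nu=n-h$. After a rotation, identify $W\oplus W^\perp$ with $\mathbb R^h\times\mathbb R^q$.

Let $\mu$ be a random vector in $\mathbb R^q$. Let $Y$, $\mathbf W$ and $\Xi$ be standard Gaussian arrays of sizes $n\times1$, $n\times h$ and $n\times q$, independent of each other and of $\mu$. Let $Q$ be an $n\times\nu$ matrix, measurable in $\mathbf W$, whose columns are orthonormal and orthogonal to those of $\mathbf W$. The reduced data are

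$$
\mathcal D=(Y,\mathbf W,\tilde{\mathbf Z}),\qquad\text{where}\quad\tilde Y=Q^\top Y,\quad\tilde{\mathbf Z}=\tilde Y\mu^\top+Q^\top\Xi .
$$

Let $\hat b_m$ minimize $\|\tilde Y-\tilde{\mathbf Z}b\|$ over $b\in Z_m$. Put $\mathbf W^+=(\mathbf W^\top\mathbf W)^{-1}\mathbf W^\top$, $\psi=\mathbf W^+Y$ and $s_m=1-\mu^\top\hat b_m$. Define

$$
\varrho(m)=s_m^2+\|\hat b_m\|^2+\|s_m\psi-\mathbf W^+\Xi\hat b_m\|^2 .\tag{6}
$$

If $h=0$, the last term is absent. Two properties are used repeatedly. First, given $(\mathcal D,\mu)$, the columns of $\mathbf W^+\Xi$ are independent $N(0,(\mathbf W^\top\mathbf W)^{-1})$ vectors. Second, $\psi$ has that same law given $\mathbf W$, and $1+\|\psi\|^2\sim R_h$ by (2).

**Lemma A.4.** *Consider either the evaluation loss $\max_{\mathcal B}|T(m)-\varrho(m)|$ or the selection loss $\varrho(\hat m)-\min_{\mathcal B}\varrho(m)$, with $\hat m\in\mathcal B$. Suppose that every randomized rule based on $\mathcal D$ has loss at least $\epsilon>0$ with probability at least $0.55$. Then every rule based on $(Y,X)$ has the corresponding loss, with $\rho^2$ in place of $\varrho$, at least $\epsilon/2$ with probability at least $1/2$ under some $P\in\mathcal P$.*

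**Proof.** Let $\Gamma$ be an independent $h\times q$ matrix of independent $N(0,\tau^2)$ entries. Given $(\mu,\Gamma)$, generate one observation from independent standard normal $y\in\mathbb R$, $w\in\mathbb R^h$ and $\xi\in\mathbb R^q$ by setting

$$
z=\mu y+\xi+\Gamma^\top w,\qquad (x_1,\dots,x_p)^\top=A_l^\top\binom wz .
$$

Here $A_l$ is the sequence from the definition of attainability. Let the $x_j$, $j>p$, be independent standard normal noise. For each $(\mu,\Gamma,l)$, this distribution belongs to $\mathcal P$. The sample values of $z$ form the matrix $\mathbf Z=Y\mu^\top+\Xi+\mathbf W\Gamma$.

Fitting model $m$ amounts to regressing $Y$ on $(\mathbf W,\mathbf Z)$ with coefficient vector in $A_l\mathbb R^m$. That matrix is almost surely injective on $W\oplus Z_m$. As $l\to\infty$, the fitted vector therefore converges almost surely to the least-squares solution in $W\oplus Z_m$. Since $Q^\top\mathbf Z=\tilde{\mathbf Z}$, this solution has $z$-coefficient $\hat b_m$ and $w$-coefficient

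$$
\mathbf W^+(Y-\mathbf Z\hat b_m)=s_m\psi-\mathbf W^+\Xi\hat b_m-\Gamma\hat b_m .
$$

Its error at a new observation is

$$
s_my-\xi^\top\hat b_m-w^\top(s_m\psi-\mathbf W^+\Xi\hat b_m),
$$

which has conditional mean square (6). Hence $\rho^2(m)\to\varrho(m)$ almost surely, for each fixed $\tau$.

Apart from independent noise, the sample is a function of $\mathcal D$ and of

$$
\mathbf W^+\mathbf Z=\Gamma+\mathbf W^+(Y\mu^\top+\Xi).
$$

By dominated convergence, the total variation distance between the laws of $(\mu,Y,\mathbf W,\Xi,\mathbf W^+\mathbf Z)$ and $(\mu,Y,\mathbf W,\Xi,\Gamma)$ tends to zero as $\tau\to\infty$. Fix $\tau$ so that it is at most $0.01$.

Substituting $\Gamma$ for $\mathbf W^+\mathbf Z$ turns any rule into a randomized rule based on $\mathcal D$. So, for every $l$, the original rule has $\varrho$-loss at least $\epsilon$ with probability at least $0.54$. Now fix $l$ so that $\max_{\mathcal B}|\rho^2(m)-\varrho(m)|\le\epsilon/4$ with probability at least $0.99$. The $\rho^2$-loss is then at least $\epsilon/2$ with probability at least $0.53$. This probability is an average over $(\mu,\Gamma)$, and the claim follows. $\square$

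### A.2. Proofs of main results

Throughout, $d=n-k$, and $p$ is so large that all models are subsets of $[p]$.

**Proof of Theorem 3.1.** It suffices to prove the bound for a subfamily $\mathcal B$ of the models of order $k$. Let $\kappa\in(0,1/2]$ be a small universal constant, fixed in Step 2. Let $\Lambda^*$ be a sufficiently large constant depending on $\kappa$.

If $\Lambda_k\ge\Lambda^*$, apply Lemma A.2 with

$$
M=\big\lfloor\min\{N_k^{1/2000}/4,\ e^{\kappa d/C_1}\}\big\rfloor .\tag{7}
$$

Then $\log M\ge c\Lambda_k$ and $\dim Z\le\kappa d$. If $\Lambda_k<\Lambda^*$, let $\mathcal B$ consist of one model $m$. Split $\mathbb R^m=W\oplus Z$ orthogonally with $\dim Z=1$, put $Z_m=Z$, and let $\mu_0$ be a unit vector in $Z$. In both cases, $\nu=d+\dim Z_m$ lies between $d$ and $2d$.

In the reduced experiment, let $\mu$ be Gaussian on $Z$ with mean $\mu_0$ and covariance $I/\nu$. Its posterior given $\mathcal D$ is Gaussian on $Z$ with covariance $I/(\nu+\|\tilde Y\|^2)$. Draw $\mu^*$ from this posterior, using independent randomness. Then

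$$
\mu-\mu^*=\sqrt{\frac{2}{\nu+\|\tilde Y\|^2}}\;g,\tag{8}
$$

where $g$ is standard normal on $Z$ and independent of $\mathcal D$. Put $s_m^*=1-\mu^{*\top}\hat b_m$, define $\varrho^*$ by (6) with $s_m^*$ in place of $s_m$, and set

$$
\Delta=\max_{m\in\mathcal B}|s_m^2-s_m^{*2}| .
$$

*Step 1: the factor $n/\nu$.* Condition on $(\mathcal D,\mu,\mu^*)$, and take a model $m$ that attains $\Delta$. The difference

$$
\varrho(m)-\varrho^*(m)=(s_m^2-s_m^{*2})(1+\|\psi\|^2)-2(s_m-s_m^*)\psi^\top\mathbf W^+\Xi\hat b_m
$$

is conditionally normal, and its mean is the first term. By (3) and Markov's inequality, $1+\|\psi\|^2\ge n/(40\nu)$ with probability at least $0.95$. Together with Lemma A.3(ii) for $\alpha=0.05$, this gives

$$
P\Big(\|\varrho-\varrho^*\|_\infty\ge\frac{n\Delta}{800\nu}\Big)\ge0.9 .\tag{9}
$$

*Step 2: the size of $\Delta$.* We claim that

$$
P\big(\Delta\ge c\sqrt{\Lambda_k/\nu}\big)\ge0.9 .\tag{10}
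$$

Suppose first that $\Lambda_k\ge\Lambda^*$. Put $f_m=\Pi_m\mu_0$ and $b_m^0=f_m/(1+\|f_m\|^2)$. We have $\|b_m^0\|\le1/2$ and $f_m=b_m^0/(1-\mu_0^\top b_m^0)$, where the denominator is at least $1/2$. Thus $\|f_m-f_{m'}\|\le4\|b_m^0-b_{m'}^0\|$, and the vectors $b_m^0$ are $1/32$-separated.

Both $\mu-\mu_0$ and $\mu^*-\mu_0$ have mean squared norm $\dim Z/\nu\le\kappa$. Apply (5) to the matrix formed by $\tilde Y$ and the restriction of $Q^\top\Xi$ to $Z$. By Markov's inequality, with probability at least $0.95$, each of

$$
\mu-\mu_0,\quad \mu^*-\mu_0,\quad \frac{\|\tilde Y\|^2}{\nu}-1,\quad \frac{\tilde{\mathbf Z}^\top\tilde Y}{\nu}-\mu_0,\quad \frac{\tilde{\mathbf Z}^\top\tilde{\mathbf Z}}{\nu}-(I+\mu_0\mu_0^\top)
$$

has norm at most $C\sqrt\kappa$. Here the last two are compressed to $Z$, and the matrix norm is the operator norm.

The vector $b_m^0$ solves $\Pi_m(I+\mu_0\mu_0^\top)b=\Pi_m\mu_0$ in $Z_m$, and every compression of $I+\mu_0\mu_0^\top$ has eigenvalues at least one. On the same event, the normal equations therefore give $\max_m\|\hat b_m-b_m^0\|\le C\sqrt\kappa$ for small $\kappa$. Fix $\kappa$ so that this event implies

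$$
\max_m\|\hat b_m-b_m^0\|\le\tfrac1{128},\qquad \max\{\|\mu\|,\|\mu^*\|\}\le\tfrac98,\qquad\|\tilde Y\|^2\le2\nu .
$$

Then the $\hat b_m$ are $1/64$-separated and $s_m,s_m^*\ge0.4$. By (8),

$$
\Delta\ge0.8\sqrt{\frac2{3\nu}}\,\max_m|g^\top\hat b_m| .
$$

Separation of the $\hat b_m$ is an event determined by $\mathcal D$, and $g$ is independent of $\mathcal D$. Lemma A.3(i), applied conditionally on $\mathcal D$ with $\alpha=0.05$, now gives (10).

Suppose next that $\Lambda_k<\Lambda^*$. The law of $\sqrt\nu\Delta$ then depends only on $\nu$. It has no atom at zero, because $\hat b_m\ne0$ almost surely, so that $(s_m,s_m^*)$ has a conditional density given $\mathcal D$. As $\nu\to\infty$, we have $\hat b_m\to\mu_0/2$, $s_m+s_m^*\to1$ and $\|\tilde Y\|^2/\nu\to1$ in probability. By (8), $\sqrt\nu\Delta$ converges in law to $|N(0,1)|/2$. Hence there is $c>0$ such that $P(\sqrt\nu\Delta\ge c)\ge0.9$ for all $\nu\ge3$. Since $\Lambda_k$ is bounded, (10) follows.

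*Step 3: conclusion.* By (9) and (10),

$$
P(\|\varrho-\varrho^*\|_\infty\le2\epsilon)\le0.2\qquad\text{for}\quad\epsilon=c\,\frac nd\sqrt{\frac{\Lambda_k}{d}} .
$$

Let $\mathcal G$ be generated by $\mathcal D$, $\mathbf W^+\Xi$ and any randomization used by the estimator. Given $\mathcal G$, the vectors $\mu$ and $\mu^*$ are independent and identically distributed, and so are $\varrho$ and $\varrho^*$. By Lemma A.3(iii), every estimator in the reduced experiment has error greater than $\epsilon$ with probability at least $1-\sqrt{0.2}>0.55$. Lemma A.4 completes the proof. $\square$

**Proof of Corollary 3.2.** Under (a), $b_n=a_n$. Under (b), some $k$ satisfies $N_k\ge\#\mathcal M_n/n\ge(\#\mathcal M_n)^{\delta/(1+\delta)}$. Hence

$$
b_n^2\ge\frac{\delta}{1+\delta}\,\frac{\log(\#\mathcal M_n+1)}n\ge\frac{\delta^4}{1+\delta}\,a_n^2 .
$$

Part (i) follows from Theorem 3.1 and (1).

In part (ii), sufficiency is (1), and necessity under (a) follows from part (i). If $\limsup r_n<1$ and $a_n$ stays away from zero along a subsequence, then $\#\mathcal M_n$ grows exponentially along that subsequence. Condition (b) eventually holds there, and part (i) applies again. $\square$

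**Proof of Proposition 3.3.** For (i), let $|m|=k$. By (2) and (4), for $1\le x\le cd$,

$$
P\Big(|\mathrm{GCV}(m)-\rho^2(m)|>C\frac nd\sqrt{\frac xd}\Big)\le6e^{-x}.
$$

Take $x=\lambda\log(J_nN_k+1)$ with fixed $\lambda\ge2$. Since $\log(J_nN_k+1)\le(1+\log_2J_n)\log(N_k+1)$, the threshold is at most $C\sqrt\lambda\,\bar b_n$, and $x/d\le\lambda\bar b_n^2\to0$. The error probabilities sum to at most $6\sum_kN_k(J_nN_k+1)^{-\lambda}\le6\cdot2^{1-\lambda}$.

For (ii) and (iii), let $e_m\in\mathbb R^n$ contain the sample values of $y-\mathbb E[y\mid x_j,\,j\in m]$. Then $\|e_m\|^2-\mathrm{RSS}(m)\sim\sigma^2(m)\chi^2_{|m|}$. Put $\eta_n=n^{-1/2}$ in case (ii), and $\eta_n=n^{-1/2}+a_n^2$ in case (iii). By (2), (4) and a union bound,

$$
\frac{\|e_m\|^2-\mathrm{RSS}(m)}n=\frac{|m|\sigma^2(m)}n+O_p(\eta_n),\qquad \rho^2(m)=\frac{n\sigma^2(m)}{n-|m|}+O_p(\eta_n),
$$

uniformly in $m$. In case (ii), this uses $|m|\log n\le n$. It remains to show that

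$$
\max_m\big|\|e_m\|^2-n\sigma^2(m)\big|=O_p(\sqrt n).
$$

In case (ii), the vectors $e_m$ have independent centered Gaussian increments as the order decreases. So $\|e_m\|^2-n\sigma^2(m)$ is a martingale with terminal variance at most $2n$, and Doob's inequality applies.

In case (iii), standardize the regressors, so that $\sum_j\beta_j^2\le1$. The variable $\|e_{\{j\}}\|^2-\|Y\|^2$ has variance at most $Cn\beta_j^2$, and $\|Y\|^2$ has variance at most $2n$. Chebyshev's inequality, summed over $j$, gives the claim. $\square$

**Proof of Theorem 3.4.** The testing part of the argument is Assouad's method; see Tsybakov (2009). Put $t=\lfloor\kappa\min\{v,d\}\rfloor$, where $\kappa\le1/2$ is a small constant fixed at the end. After relabeling, the last $2t$ elements of $[p]$ form a set $S$ that is shattered by $\mathcal M$. One model contains $S$ and another avoids it, so $2t\le k\le p-2t$.

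Let $B$ be a square matrix of size $p-2t$ with no vanishing minor, and put

$$
A_\delta=\big(\operatorname{diag}(\delta,\delta^2,\dots,\delta^{p-2t})\,B\big)\oplus I_{2t}.
$$

Any $l$ columns of $B$ can be recombined so that their top $l\times l$ block is the identity. Hence the span of the corresponding columns of $A_\delta$ tends, as $\delta\to0$, to the span of the first $l$ coordinate vectors $e_1,\dots,e_l$. It follows that $(W\oplus Z_m)_{m\in\mathcal M}$ is attainable, where $h=k-2t$ and

$$
W=\operatorname{span}\{e_1,\dots,e_h\},\qquad Z_m=\operatorname{span}\{e_{h+1},\dots,e_{k-|m\cap S|}\}\oplus\mathbb R^{m\cap S}.
$$

Here $\nu=d+2t\le2d$.

Split $S$ into $t$ pairs. Give the two members of each pair opposite signs $\theta_j=\pm1$, uniformly and independently across pairs. With $\eta=\sqrt{t/\nu}/20$, define $\mu\in W^\perp$ by

$$
\mu_{k-t}=1,\qquad \mu_j=\sqrt{(1+\eta\theta_j)/(2t)}\quad(j\in S),
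$$

and let all other coordinates be zero. Write $F(m)=\|\Pi_m\mu\|^2$, where $\Pi_m$ projects onto $Z_m$. Put $\theta(m)=\sum_{j\in m\cap S}\theta_j$.

If $|m\cap S|>t$, then $Z_m$ omits the coordinate $k-t$, and $F(m)\le1$. Otherwise, $F(m)\le3/2+\eta\theta(m)/(2t)$. Since $S$ is shattered, some model $m_\theta$ meets $S$ exactly in the coordinates with $\theta_j=1$. It satisfies $F(m_\theta)=3/2+\eta/2$.

Let $\hat m$ be a selector in the reduced experiment. Given $\mathcal D$, the signs of different pairs are independent. Given $(Y,\mathbf W)$, reversing one pair shifts the mean of $\tilde{\mathbf Z}$ by at most $\sqrt2\,\eta\|\tilde Y\|/\sqrt t$ in Frobenius norm. The total variation distance between the two conditional laws is at most half of this. Its expectation equals $\mathbb E\big|\mathbb E[\theta_j\mid\mathcal D]\big|$, which is therefore at most $\eta\sqrt{\nu/t}=1/20$.

The variable $\theta(\hat m)$ is a combination of the $t$ independent signs with coefficients in $\{-1,0,1\}$, determined by the data and the randomization. For $t\ge400$, we obtain

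$$
\mathbb E|\theta(\hat m)|\le t/20+\sqrt t\le t/10 .
$$

Thus, with probability at least $0.8$, we have $\theta(\hat m)\le t/2$, and hence $F(\hat m)\le F(m_\theta)-\eta/4$. Put $\sigma_\mu^2(m)=1/(1+F(m))$. Since $F\le2$, this event implies

$$
\sigma^2_\mu(\hat m)-\sigma^2_\mu(m_\theta)\ge\eta/36 .\tag{11}
$$

We now pass from $\sigma_\mu^2$ to $\varrho$. Minimizing $(1-\mu^\top b)^2+\|b\|^2$ over $b\in Z_m$ shows that $s_m^2+\|\hat b_m\|^2\ge\sigma_\mu^2(m)$. Put $\tilde\psi=\mathbf W^+\Xi\hat b_{\hat m}/\|\hat b_{\hat m}\|$; the denominator is almost surely positive. Because $\hat m$ depends only on $\mathcal D$ and independent randomness, $\psi$ and $\tilde\psi$ are independent $N(0,(\mathbf W^\top\mathbf W)^{-1})$ vectors given $\mathbf W$. By (6),

$$
\varrho(\hat m)\ge\sigma_\mu^2(\hat m)\,\lambda_{\min}(H),\qquad H=I_2+(\psi,\tilde\psi)^\top(\psi,\tilde\psi).
$$

For each fixed unit vector $z\in\mathbb R^2$, we have $z^\top Hz\sim R_h$. By (3) and polarization, $\mathbb E\|H-(n/\nu)I_2\|_{\rm op}\le Cn/\nu^{3/2}$.

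Given $\theta$, the quantity $\varrho(m_\theta)$ is the prediction error of a fixed Gaussian least-squares fit of order $k$, as shown in the proof of Lemma A.4. Its residual variance is $\sigma_\mu^2(m_\theta)$. By (2), it is distributed as $\sigma_\mu^2(m_\theta)R_k$. Hence, with probability at least $0.8$, both

$$
\varrho(\hat m)\ge\frac n\nu\sigma_\mu^2(\hat m)\Big(1-\frac C{\sqrt d}\Big)\quad\text{and}\quad\varrho(m_\theta)\le\frac nd\sigma_\mu^2(m_\theta)\Big(1+\frac C{\sqrt d}\Big).
$$

Combine these bounds with (11) and $\nu/d=1+2t/d$. With probability at least $0.6$,

$$
\varrho(\hat m)-\varrho(m_\theta)\ge\frac n\nu\Big(\frac\eta{36}-\frac{2t}d-\frac{C}{\sqrt d}\Big).
$$

Here $\eta\ge\sqrt{t/d}/29$. Choose $\kappa$ so small that $2t/d\le\eta/144$. Then choose the lower bound on $\min\{v,d\}$ so large that $t\ge400$ and $C/\sqrt d\le\eta/144$. The regret is then at least $c(n/d)\sqrt{\min\{v,d\}/d}$ with probability at least $0.6$. Lemma A.4, with $\mathcal B=\mathcal M$, completes the proof. $\square$

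**Proof of Theorem 3.5.** For (i), let $\beta(m)$ be the population least-squares coefficient in model $m$. Since $\beta(m)^\top\Sigma\beta(m)=\operatorname{Var}[y]-\sigma^2(m)$, expanding the square gives

$$
\rho^2(m)=\tilde\beta(m)^\top\Sigma\tilde\beta(m)+2\sigma^2(m)-\operatorname{Var}[y]-2(\tilde\beta(m)-\beta(m))^\top\Sigma\beta(m).
$$

Given the regressors in $m$, the last inner product is centered normal. Its conditional variance is distributed as $\sigma^2(m)\,\beta(m)^\top\Sigma\beta(m)/\chi^2_{n-|m|+1}$, where the numerator is at most one. By (2), (4) and the normal tail bound,

$$
P\Big(|T_\Sigma(m)-\rho^2(m)|>C\sqrt{x/(n-|m|)}\Big)\le Ce^{-x}\qquad\text{for }1\le x\le c(n-|m|).
$$

A union bound gives (i).

For (ii), apply Lemma A.2 with $M$ as in (7), decreasing $\kappa$ if necessary. Let $\zeta\sim N(0,I_p)$ and $u\sim N(0,1)$ be independent, and set

$$
y=\zeta^\top\vartheta+u,\qquad (x_1,\dots,x_p)^\top=A_l^\top\zeta .
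$$

The remaining regressors are independent standard normal noise. The design covariance depends only on $l$. Give $\vartheta=(\gamma,\mu)\in W\oplus Z$ the Gaussian prior with mean $(0,\mu_0)$ and covariance $I/n$.

Let $\mathbf W$ and $\mathbf Z$ contain the sample values of the components of $\zeta$ in $W$ and $Z$, and let $U$ contain the errors. Define $Q$ as before. As $l\to\infty$, $\rho^2(m)$ converges almost surely to

$$
\varrho(m)=1+\|\hat\vartheta_m-\vartheta\|^2,\qquad\hat\vartheta_m=\big(\mathbf W^+(Y-\mathbf Z\hat b_m),\,\hat b_m\big).
$$

Here $\hat b_m\in Z_m$ is obtained by regressing $Q^\top Y=Q^\top\mathbf Z\mu+Q^\top U$ on $Q^\top\mathbf Z$. For a second posterior draw $\vartheta^*$, and the corresponding $\varrho^*$,

$$
\varrho(m)-\varrho^*(m)=(\vartheta-\vartheta^*)^\top(\vartheta+\vartheta^*-2\hat\vartheta_m).\tag{12}
$$

Given the data and $\vartheta+\vartheta^*$, the vector $\vartheta-\vartheta^*$ is centered normal with covariance

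$$
2\big(nI+(\mathbf W,\mathbf Z)^\top(\mathbf W,\mathbf Z)\big)^{-1}.
$$

Since $\dim(W\oplus Z)\le n$, (5) shows that this covariance is at least $cI/n$ with probability at least $0.99$.

Apply (5) to $(Q^\top\mathbf Z,Q^\top U)$, and recall that $\mathbb E\|\mu-\mu_0\|^2\le\kappa$. For small $\kappa$, the normal equations give $\max_m\|\hat b_m-\Pi_m\mu_0\|\le1/32$ with probability at least $0.99$. The $\hat b_m$ are then $1/16$-separated.

The $\hat b_m$ are functions of $(\mu,Q^\top\mathbf Z,Q^\top U)$, which is independent of $(\mathbf W,\mathbf W^+\mathbf Z)$. Conditionally on them, $\|\hat\vartheta_m-\hat\vartheta_{m'}\|^2$ is therefore distributed as $\|\hat b_m-\hat b_{m'}\|^2R_h$. By (4), $P(R_h<n/(4\nu))\le Ce^{-c\nu}$, and there are at most $e^{2\kappa d}$ pairs. If $\kappa$ is small and $d\ge\Lambda_k$ is large, then with probability at least $0.99$ all pairs satisfy

$$
\|\hat\vartheta_m-\hat\vartheta_{m'}\|^2\ge\frac n{4\nu}\|\hat b_m-\hat b_{m'}\|^2 .
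$$

Thus, on an event of probability at least $0.97$ that is determined by the data, the conditionally Gaussian process (12) has increments of variance at least $c/\nu$. Apply Lemma A.3(i) with $\alpha=0.01$, and then Lemma A.3(iii). Every estimator of $\varrho$ has error greater than $\epsilon=c\sqrt{\Lambda_k/d}$ with probability at least $1-\sqrt{0.04}=0.8$.

Fix $l$ so that $\max_{\mathcal B}|\rho^2(m)-\varrho(m)|\le\epsilon/2$ with probability at least $0.99$. This choice does not depend on the estimator, and it determines $\Sigma$. Since $\mathbb E\|\vartheta\|^2\le2$, the prior probability that $\|\vartheta\|^2>24$ is at most $1/12$. For each estimator, there is therefore a value of $\vartheta$ with $\operatorname{Var}[y]\le25$ under which its error is at least $\epsilon/2$ with probability at least $1/2$. Dividing the response by five gives a distribution in $\mathcal P$ and divides all prediction errors by $25$. $\square$

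## References

Abramovich, F. and Grinshtein, V. (2013). Model selection in regression under structural constraints. *Electron. J. Stat.* **7**. arXiv:1206.3422.

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electron. J. Stat.* **12**. arXiv:1804.07566.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry* 1–58. Cambridge Univ. Press.

Bates, S., Hastie, T. and Tibshirani, R. (2024). Cross-validation: What does it estimate and how well does it do it? *J. Amer. Statist. Assoc.* **119**. arXiv:2104.00673.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* **41** 802–837.

Bourgain, J. (2010). The discretized sum-product and projection theorems. *J. Anal. Math.* **112** 193–236.

Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* **78** 131–136.

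Cai, T. T. and Guo, Z. (2018). Accuracy assessment for high-dimensional linear regression. *Ann. Statist.* **46**. arXiv:1603.03474.

Erdős, P. and Kleitman, D. J. (1968). On coloring graphs to maximize the proportion of multicolored $k$-edges. *J. Combin. Theory* **5** 164–169.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26** 189–206.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* **14** 661–690.

Leeb, H. (2009). Conditional predictive inference post model selection. *Ann. Statist.* **37** 2838–2876.

Rigollet, P. and Tsybakov, A. B. (2012). Sparse estimation by exponential weighting. *Statist. Sci.* **27** 558–575.

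Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13** 145–147.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**. arXiv:1602.08006.
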